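# Merging Experts' Causal Models Whenever the Experts Can All Be Right

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a policymaker has received causal models from several experts, each covering some of the variables that she cares about, and wants a single model that preserves all their conclusions. Alrajeh, Chockler, and Halpern showed how to build one when, for each shared variable, one expert's model dominates the other's. We remove the need for domination. Any number of models can be merged if and only if they agree in pairs on their shared variables and the union of their causal graphs is acyclic. In that case, exactly one merged model is *additive*. Additive merging is commutative, is associative where defined, and coincides with the earlier operator on that operator's domain. We prove that it is the only way of extending the earlier operator to all mergeable pairs that has these properties and introduces no unnecessary ancestors. Finally, we show that deciding mergeability is co-NP-complete, while deciding the earlier, more restrictive condition is $\mathrm{P}^{\mathrm{NP}}_{||}$-complete.

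## 1. Introduction

A policymaker who wants to raise crop yields might consult a soil scientist and an entomologist. Each gives her a causal model. Both models mention rainfall and yield, but only the first mentions fertilizer, and only the second mentions pests. She would like to reason in one model, in which everything that either expert says about interventions is still true. When is there such a model, and which one should she use?

Bradley, Dietrich, and List [3] showed that no rule for aggregating arbitrary causal judgments meets a short list of natural requirements. Alrajeh, Chockler, and Halpern [1] (ACH below) obtained a positive result by restricting attention to *fully compatible* models. Two models are fully compatible if, for each shared variable, one of them *dominates* the other, roughly in the sense of refining the other's equation. The merged model $M_1\oplus M_2$ takes each equation from a dominant model. The main theorem of ACH [1, Theorem 4.8] says that this model is well defined and acyclic, preserves each expert's ancestor relation, and is a conservative extension of each expert's model. It also says that $\oplus$ is commutative and, where defined, associative.

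Full compatibility is demanding. It fails for our two experts, since each knows a direct cause of yield that the other does not mention. Friedenberg and Halpern [6] handle more pairs by recording what each expert focused on. They too select one expert's equation for each variable, and their combined model need not preserve the other expert's conclusions.

We replace the hypothesis of ACH's theorem by a necessary and sufficient one. Our results are the following.

- Any finite family of models has a common conservative extension if and only if the models agree in pairs and the union of their graphs is acyclic. Exactly one such extension is additive. It has the smallest possible ancestor relation, and it equals ACH's merge whenever that is defined (Theorem 3.6).
- Additivity is forced. For finite ranges, every commutative and associative extension of $\oplus$ to all mergeable pairs that is conservative and adds no unnecessary ancestors is additive, for some choice of abelian groups (Theorem 3.7).
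- For succinctly presented models, our condition is co-NP-complete. Full compatibility, which ACH showed to be co-NP-hard and in $\mathrm{P}^{\mathrm{NP}}_{||}$, is complete for the latter class (Proposition 3.8).

The existence question is a deterministic version of the causal marginal problem. Gresele et al. [7] study that problem for probabilistic models, and Schooltink and Zennaro [11] for models at different resolutions. For probability distributions, pairwise agreement guarantees a joint distribution only for special patterns of overlap [12]. Here the pattern of overlap turns out to be irrelevant.

Several ingredients have antecedents. Friedenberg and Halpern [6] use acyclicity of the union graph as a sufficient test for acyclicity of their combined model. Kekić, Garrido Mejia, and Schölkopf [10] identify joint effects on an outcome whose mechanism is assumed to be additive over a partition of its causes. Their setting is probabilistic and allows confounding. In ours the sets may overlap arbitrarily, and the existence of an additive model is a conclusion rather than an assumption. Our interpolation lemma adapts the recursion used to find the lexicographic standard monomials of a finite point set [4, 5].

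Section 2 reviews causal models. Section 3 presents the results on merging, and Section 4 applies them to weighting experts. The two longer proofs are in the appendices.

## 2. Causal Models

We use structural-equation models [9]. Each variable $X$ has a fixed range $\mathcal R(X)$ with at least two values. Ranges may be infinite unless we say otherwise. We write $\mathcal R(S)$ for the set of settings of the variables in $S$, and $w_S$ for the restriction of a setting $w$ to $S$.

A *model* $M$ consists of a finite set $W_M$ of variables and an equation $F^M_X:\mathcal R(W_M)\to\mathcal R(X)$ for each $X\in W_M$. Its *graph* has an edge from $Y$ to $X$ if changing $Y$ alone can change the value of $F^M_X$. We require the graph to be acyclic. We identify $F^M_X$ with the corresponding function of the parents of $X$, so it can be evaluated on any setting that includes them. A *root* is a variable without parents. For a model $M_i$, we write $W_i$ and $F^i_X$.

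ACH distinguish exogenous from endogenous variables, fix a default setting $v^*$ of the exogenous ones, and allow interventions on both kinds. We encode this by giving each exogenous variable $U$ the constant equation $U=v^*_U$. Choosing a context is then an intervention, and exogenous variables that are not set keep their defaults. A variable that is exogenous for every expert who mentions it will be a root of our merged model, and can be regarded as exogenous again.

For $S\subseteq W_M$ and $s\in\mathcal R(S)$, let $M[s]$ be the unique setting that equals $s$ on $S$ and satisfies the equations of the variables outside $S$. The *baseline* of a variable is its value when there is no intervention. Let
$$D_M(w)=\{X\in W_M: w_X\ne F^M_X(w)\}.$$
Then
$$w=M[w_S]\quad\text{iff}\quad D_M(w)\subseteq S. \tag{1}$$

The next notion is essentially due to Halpern [8].

**Definition 2.1 (Conservative extension).** $N$ *extends* $M$ if $W_M\subseteq W_N$ and $N[s]$ agrees with $M[s]$ on $W_M$ for all $S\subseteq W_M$ and $s\in\mathcal R(S)$.

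Thus every causal formula $[\vec Y\gets\vec y]\varphi$ in the variables of $M$ has the same truth value in both models. This implies the preservation property in part (e) of ACH's theorem, and is equivalent to it when the models have the same exogenous variables. Extension is clearly transitive.

For $S\subseteq W_M$, the *restriction* $M|_S$ has variables $S$ and equations
$$F^{M|_S}_X(s)=F^M_X(M[s]).$$
In other words, the variables outside $S$ are eliminated by substitution. Call $Y\in S$ an *immediate $S$-ancestor* of $X$ if some path from $Y$ to $X$ has no intermediate node in $S$. The following facts are standard (see, e.g., [2]).

**Lemma 2.2.**

(a) Each parent of $X$ in $M|_S$ is an immediate $S$-ancestor of $X$ in $M$. In particular, $M|_S$ is acyclic.

(b) $M|_S$ is the unique model with variables $S$ that $M$ extends.

**Proof.** For (a), repeated substitution in $F^M_X$ leaves only immediate $S$-ancestors of $X$.

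For (b), let $T\subseteq S$, $t\in\mathcal R(T)$, and $w=M[t]$. By (1), $w=M[w_S]$. For $X\in S-T$ we therefore have $F^{M|_S}_X(w_S)=F^M_X(w)=w_X$, so $w_S=M|_S[t]$. Uniqueness holds because each equation is determined by the interventions that set all the other variables. ∎

It follows that $(M|_S)|_T=M|_T$ for $T\subseteq S$.

## 3. Merging Consistent Causal Models

### 3.1 Compatibility and consistency

We first restate ACH's definitions in our notation, keeping their names for the conditions.

**Definition 3.1 (Full compatibility [1]).** Let $S=W_1\cap W_2$. The model $M_1$ *dominates* $M_2$ at $C\in S$ if the following hold.

- **MI1.** The parents of $C$ in $M_2$ are exactly the immediate $S$-ancestors of $C$ in $M_1$.
- **MI4.** $M_1|_S$ and $M_2|_S$ have the same equation for $C$.

The models are *fully compatible* if at each $C\in S$ one dominates the other. In $M_1\oplus M_2$, a shared variable gets its equation from a dominant model, and an unshared variable keeps its equation.

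Two examples show what this definition leaves out. In both, the variables are integer valued.

**Example 3.2.** Let $Y$ be yield, $A$ rainfall, $B$ fertilizer, and $C$ pest damage, with defaults $A=1$ and $B=C=0$. The soil scientist models $A,B,Y$ and says that $Y=A(1+B)$. The entomologist models $A,C,Y$ and says that $Y=A-C$. Neither model dominates the other at $Y$. Nevertheless, the model with $Y=A(1+B)-C$ extends both. ∎

**Example 3.3.** Three experts study a drug $A$, a hormone $B$, and a symptom $C$:
$$M_1:\ A=0,\ B=A;\qquad M_2:\ B=0,\ C=B;\qquad M_3:\ A=0,\ C=0.$$
The models are fully compatible in pairs, but the merge of any two contradicts the third. For instance, $A$ affects $C$ in $M_1\oplus M_2$. Yet all three experts can be right, since the model $A=0$, $B=A$, $C=B-A$ extends all three. Thus we need a merge that treats the whole family at once. ∎

**Definition 3.4 (Consistency).** Two models *agree* if they have the same restriction to their shared variables. The models $M_1,\dots,M_n$ are *consistent* if they agree in pairs and the union of their graphs is acyclic. We then write $\prec$ for the ancestor relation of the union.

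Acyclicity must be checked for the whole family. For $n\ge3$, consider the models $X_i=0$, $X_{i+1}=X_i$, with indices modulo $n$. They are inconsistent, although every proper subfamily is consistent.

To single out one merged model, fix an abelian group structure on each range. Ordinary addition will do for integer or real values, and addition modulo $k$ for a range of size $k$.

**Definition 3.5 (Additivity).** A model $M$ with variables $W=W_1\cup\dots\cup W_n$ is *additive over* $M_1,\dots,M_n$ if each equation has the form
$$F^M_X(w)=\sum_{i:\,X\in W_i}h_{X,i}(w_{W_i})$$
for some functions $h_{X,i}:\mathcal R(W_i)\to\mathcal R(X)$.

Intuitively, causes may interact in producing $X$ only if some expert has considered all of them together with $X$. The experts' own equations are unrestricted.

We can now state the main theorem. It begins by saying exactly when merging is possible. Part (a) says that the merge adds only those ancestors that cannot be avoided, and part (b) gives a formula for two models. Parts (c) and (d) concern the order of merging. Parts (e) and (f) recover the remaining conclusions of ACH's theorem.

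**Theorem 3.6.** For all models $M_1,\dots,M_n$, the following are equivalent:

(i) some model extends all of $M_1,\dots,M_n$;

(ii) $M_1,\dots,M_n$ are consistent;

(iii) exactly one model that is additive over $M_1,\dots,M_n$ extends all of them.

Call the model in (iii) their *merge*, and write it as $M_1\boxplus M_2$ if $n=2$. It has the following properties.

(a) Its ancestor relation is $\prec$, which is contained in the ancestor relation of every common extension.

(b) In $M_1\boxplus M_2$, unshared variables keep their equations. A shared variable $X$ has the equation
$$F^1_X+F^2_X-G_X,$$
where $G_X$ is its equation in the common restriction to $W_1\cap W_2$.

(c) If $M_1,\dots,M_{n-1}$ have a merge $M'$ that is consistent with $M_n$, then $M'\boxplus M_n$ is the merge of $M_1,\dots,M_n$.

(d) The merge does not depend on the order in which the models are listed. Moreover, $(M_1\boxplus M_2)\boxplus M_3=M_1\boxplus(M_2\boxplus M_3)$ whenever both sides are defined.

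(e) If $M_1$ and $M_2$ agree and have the same ancestor relation on $W_1\cap W_2$, then they are consistent, and the ancestor relation of $M_1\boxplus M_2$ on $W_i$ is that of $M_i$, for $i=1,2$.

(f) Fully compatible models satisfy the hypothesis of (e), and for them $M_1\boxplus M_2=M_1\oplus M_2$.

We prove Theorem 3.6 in Appendix A.

By (a), if any common extension preserves all the experts' ancestor relations, then the merge does. By (c) and (f), whenever a family can be merged one model at a time using $\oplus$, the result is our merge. This covers the families that ACH call *mutually compatible*. The models exhibited in Examples 3.2 and 3.3 are additive, so they are the merges.

### 3.2 Uniqueness of the merging rule

A consistent family usually has many common extensions, and ACH's definitions make no mention of groups. It may therefore seem that additivity is an arbitrary choice. We now show that it follows from the properties that we want a merge to have.

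A *merging rule* $*$ assigns a model $M*N$ to every consistent pair $M,N$. Consider the following desiderata.

- **R1 (Conservativity).** $M*N$ has variables $W_M\cup W_N$ and extends both models. Each of its edges is a path in the union of their graphs.
- **R2 (Commutativity).** $M*N=N*M$.
- **R3 (Associativity).** $(L*M)*N=L*(M*N)$ whenever both sides are defined.
- **R4 (Agreement with ACH).** $M*N=M\oplus N$ whenever $M$ and $N$ are fully compatible.

**Theorem 3.7.** Suppose that all ranges are finite, that $\{0,1\}$ is one of them, and that each is the range of infinitely many variables. A merging rule $*$ satisfies R1–R4 if and only if there are abelian groups $\Gamma_{X,x}$ on $\mathcal R(X)$ with zero $x$, one for each variable $X$ and value $x$, such that
$$M*N=M\boxplus N$$
for all consistent $M,N$. Here the equation of a variable $X$ with baseline $x$ is computed in $\Gamma_{X,x}$. The rule determines the groups.

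The proof is in Appendix B. A set with two or three elements has only one group structure with a given zero. Thus, if all ranges have at most three values, exactly one rule satisfies R1–R4.

The theorem also identifies a cost. Suppose that one expert says that a bottle shatters iff Suzy throws a rock, and another says that it shatters iff Billy does. By default, neither throws. The merge combines the throws by exclusive or. Ordinary disjunction also gives a common extension, and a more plausible one, but no rule satisfying R1–R4 produces it. Neither expert has said what happens when both throw, so any answer is an extrapolation. A policymaker who knows the answer can supply it as a third model and merge all three by Theorem 3.6.

### 3.3 Complexity

In this subsection, ranges are finite and listed explicitly, as are their group operations. Equations are given either by full tables or by Boolean circuits. Recall that $\mathrm{P}^{\mathrm{NP}}_{||}$ is the class of problems solvable in polynomial time with nonadaptive queries to an NP oracle.

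**Proposition 3.8.** For models given by circuits:

(a) consistency is co-NP-complete, whether there are two models or arbitrarily many;

(b) full compatibility of two models is $\mathrm{P}^{\mathrm{NP}}_{||}$-complete.

**Proof.** For (a), inconsistency has one of two witnesses. The first is a pair of models and a setting of their shared variables at which their restrictions differ. The second is a cycle in the union graph, together with two settings for each edge that demonstrate the dependence. Both can be checked in polynomial time.

For hardness we use ACH's reduction from tautology. Two models with the same roots $\vec Y$, one with $C=\varphi(\vec Y)$ and the other with $C=1$, are consistent iff $\varphi$ is a tautology.

For (b), membership is [1, Proposition 4.9]. For hardness we use Wagner's criterion [13]. It says that a problem is $\mathrm{P}^{\mathrm{NP}}_{||}$-hard if there is a polynomial-time map with the following property: given formulas $\varphi_1,\dots,\varphi_{2k}$ whose satisfiable members form an initial segment, it outputs a positive instance iff the number of satisfiable formulas is odd.

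Let the formulas have variables $Y_1,\dots,Y_m$. All variables in our two models are binary, and both models have the exogenous variables $A,T,Y_1,\dots,Y_m$. For $1\le j\le k$, let
$$\theta_j=(T\wedge Y_1\wedge\dots\wedge Y_m)+(A\wedge\varphi_{2j}),$$
with addition modulo 2. The model $M_2$ has the equations $C_j=\theta_j$. The model $M_1$ has
$$B_j=A\wedge\varphi_{2j-1},\qquad B'_j=A\wedge\varphi_{2j-1},\qquad C_j=\theta_j+B_j+B'_j.$$

The models agree, and each dominates the other at the exogenous variables. Since $B_j$ is not shared, $M_2$ does not dominate $M_1$ at $C_j$.

The parents of $C_j$ in $M_2$ are $T,Y_1,\dots,Y_m$, together with $A$ iff $\varphi_{2j}$ is satisfiable. Its immediate shared ancestors in $M_1$ are $T,Y_1,\dots,Y_m$, together with $A$ iff $\varphi_{2j-1}$ or $\varphi_{2j}$ is satisfiable. So the models fail to be fully compatible iff, for some $j$, $\varphi_{2j-1}$ is satisfiable and $\varphi_{2j}$ is not. This happens iff the number of satisfiable formulas is odd. As $\mathrm{P}^{\mathrm{NP}}_{||}$ is closed under complement, (b) follows. ∎

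**Proposition 3.9.**

(a) For models given by tables, we can decide consistency, and compute circuits for the merge, in polynomial time.

(b) For consistent models given by circuits, together with a topological order of the union graph, we can compute circuits for some common extension in polynomial time.

We prove this at the end of Appendix A.

The extension in (b) need not be additive, and there is a reason for this. Take binary roots $Y_1,\dots,Y_m$ with value 0, let $X=\varphi(\vec Y)$, and let $M_i$ be the restriction of this model that omits $Y_i$. The merged equation for $X$ equals $\varphi$ wherever some $Y_i$ is 0. It sums to 0 modulo 2 over all settings of $\vec Y$, since each summand ignores some $Y_i$. Its value at $(1,\dots,1)$ is therefore the parity of the number of other satisfying assignments of $\varphi$. Hence evaluating the merge of arbitrarily many circuit models is $\oplus\mathrm P$-hard.

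## 4. Weighting Experts' Opinions

Suppose that the policymaker believes expert $i$ to be right with probability $p_i$, independently of the others. Following ACH, the prior probability that exactly the experts in $I$ are right is
$$p_I=\prod_{i\in I}p_i\prod_{j\notin I}(1-p_j).$$
ACH condition on $I$ being nonempty and mutually compatible, in order to exclude sets of experts who cannot all be right.

Say that an expert is right if the true model extends hers. By Theorem 3.6, the sets of experts who can all be right are exactly the consistent ones. The policymaker should therefore condition on consistency, and can use the merge of $\{M_i:i\in I\}$ as her model for $I$.

The difference can be large. In Example 3.3, with each $p_i=0.9$, conditioning on mutual compatibility gives probability 0 to all three experts being right. Conditioning on consistency gives $0.729/0.999\approx0.73$.

If the experts respect a common temporal order, then the union graph is automatically acyclic. The consistent sets are then the cliques of the graph that joins two experts when their models agree.

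## 5. Conclusions

We have characterized the families of acyclic causal models that can be merged without giving up any expert's conclusions, and have extended ACH's operator to all of them. For pairs of models with finite ranges, the desiderata R1–R4 determine the extension up to a choice of abelian groups. When experts contradict one another, no conservative merge exists, and an approach based on weights or on focus areas [6] is still needed.

## Appendix A. Proof of Theorem 3.6

We begin with two lemmas. The first describes all the common extensions that respect a given order.

Let $M_1,\dots,M_n$ be consistent, and let $<$ be a strict partial order on $W=\bigcup_iW_i$ that contains $\prec$. Put $Z_X=\{Y:Y<X\}$. A *$<$-model* is a model on $W$ in which each equation $F_X$ depends only on $Z_X$. For $z\in\mathcal R(Z_X)$, let
$$D(z)=\{Y\in Z_X:z_Y\ne F_Y(z)\}.$$
This set is determined by the equations of the variables in $Z_X$. Say that expert $i$ *covers* $(X,z)$ if $D(z)\cup\{X\}\subseteq W_i$. Consider the condition
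$$F_X(z)=F^i_X(z)\quad\text{whenever } i \text{ covers }(X,z). \tag{$\star_X$}$$

**Lemma A.1.**

(a) A $<$-model extends all of $M_1,\dots,M_n$ iff it satisfies $(\star_X)$ for every $X$.

(b) Suppose that equations satisfying $(\star_Y)$ have been chosen for all $Y<X$. If both $i$ and $j$ cover $(X,z)$, then $F^i_X(z)=F^j_X(z)$.

**Proof.** For (a), let $M$ be a $<$-model. By Lemma 2.2(b) and (1), $M$ extends $M_i$ iff $F_X(w)=F^i_X(w)$ for all $X\in W_i$ and all $w$ with $D_M(w)\subseteq W_i$. Both sides depend only on $w_{Z_X}$. A setting $z\in\mathcal R(Z_X)$ is the restriction of such a $w$ iff $D(z)\subseteq W_i$; for the "if" direction, take $w=M[z]$. This proves (a).

For (b), let $S=W_i\cap W_j$, so that $D(z)\cup\{X\}\subseteq S$. Choose $s\in\mathcal R(S)$ agreeing with $z$ on $S\cap Z_X$. We show by induction along $<$ that $M_i[s]_Y=z_Y$ for all $Y\in W_i\cap Z_X$.

This is clear if $Y\in S$. Otherwise $Y\notin D(z)$, and $i$ covers $(Y,z_{Z_Y})$. By $(\star_Y)$ and the induction hypothesis,
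$$z_Y=F_Y(z)=F^i_Y(z)=F^i_Y(M_i[s])=M_i[s]_Y.$$

It follows that $F^i_X(z)=F^i_X(M_i[s])=F^{M_i|_S}_X(s)$. The same holds for $j$, and $M_i|_S=M_j|_S$. ∎

Thus we can choose the equations one at a time, along $<$. The experts prescribe $F_X$ at the covered settings, they never conflict, and all other values are free. The second lemma shows that there is exactly one additive way to fill in the free values.

**Lemma A.2.** Let $N$ be a model with variables $Z$, let $\Delta$ be a family of subsets of $Z$ closed under taking subsets, and let $\Gamma$ be an abelian group. Put
$$\Omega=\{z\in\mathcal R(Z):D_N(z)\in\Delta\}.$$
Let $H$ be the set of functions $\mathcal R(Z)\to\Gamma$ of the form $\sum_{S\in\Delta}h_S(z_S)$. Then every $g:\Omega\to\Gamma$ is the restriction of exactly one $h\in H$.

**Proof.** We use induction on $|Z|$. If $\Delta=\emptyset$, then $\Omega=\emptyset$ and $H=\{0\}$. If $Z=\emptyset$ and $\Delta=\{\emptyset\}$, then $\Omega$ is a single point and $H$ consists of the constants.

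Otherwise, choose a variable $T$ without children, and write settings as $(y,t)$, where $t$ is the value of $T$. Let
$$\Delta_0=\{S\in\Delta:T\notin S\},\qquad \Delta_1=\{S\in\Delta_0:S\cup\{T\}\in\Delta\}.$$
Define $\Omega_0,H_0$ and $\Omega_1,H_1$ from these families and the model $N|_{Z-\{T\}}$. Then $\Omega_1\subseteq\Omega_0$. Moreover, $(y,t)\in\Omega$ iff either $y\in\Omega_1$, or $y\in\Omega_0$ and $t=F^N_T(y)$.

Fix $t_0\in\mathcal R(T)$. The members of $H$ are exactly the functions
$$h(y,t)=a(y)+b_t(y),\qquad a\in H_0,\quad b_t\in H_1,\quad b_{t_0}=0.$$
Indeed, given $h\in H$, we must take $a(y)=h(y,t_0)$, and the summands not involving $T$ cancel in $h(y,t)-h(y,t_0)$. Conversely, $b_t(y)$ is a sum of functions of the sets $S\cup\{T\}$ with $S\in\Delta_1$.

Now $h$ restricts to $g$ iff
$$b_t(y)=g(y,t)-g(y,t_0)\quad\text{for all } y\in\Omega_1 \text{ and } t\ne t_0, \tag{2}$$
$$a(y)=g(y,F^N_T(y))-b_{F^N_T(y)}(y)\quad\text{for all } y\in\Omega_0. \tag{3}$$
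To see this, note that (2) says that $h-g$ is independent of $t$ when $y\in\Omega_1$, and (3) says that $h-g$ vanishes at $t=F^N_T(y)$. By the induction hypothesis, (2) has exactly one solution $b_t\in H_1$ for each $t\ne t_0$. Given these, (3) has exactly one solution $a\in H_0$. ∎

**Proof of Theorem 3.6.** Clearly (iii) implies (i).

Suppose that $M$ is a common extension. By Lemma 2.2(b), $M_i=M|_{W_i}$, so $M_i$ and $M_j$ both restrict to $M|_{W_i\cap W_j}$. By Lemma 2.2(a), every edge of $M_i$ is a path in $M$. Hence the union graph is acyclic, and $\prec$ is contained in the ancestor relation of $M$. In particular, (i) implies (ii).

Now assume (ii), and fix a strict partial order $<$ containing $\prec$. Let $\Delta_X$ consist of all subsets of the sets $Z_X\cap W_i$ with $X\in W_i$. A $<$-model is additive iff each $F_X$ is a sum of functions of the sets in $\Delta_X$. For the "only if" direction, fix the variables outside $Z_X$ at arbitrary values in Definition 3.5.

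We choose the equations along $<$. When we reach $X$, the equations already chosen give a model on $Z_X$. For this model and $\Delta_X$, the set $\Omega$ of Lemma A.2 consists of the $z$ such that $(X,z)$ is covered. By Lemma A.1(b), $(\star_X)$ prescribes a well-defined function on $\Omega$. By Lemma A.2, exactly one additive $F_X$ satisfies $(\star_X)$. By Lemma A.1(a), there is thus exactly one additive $<$-model that is a common extension.

Let $M^*$ be this model for the order $\prec$. Let $M'$ be any additive common extension, and let $<'$ be its ancestor relation. We saw that $<'$ contains $\prec$. Both $M^*$ and $M'$ are therefore $<'$-models, so they are equal. This proves (iii). Since $M^*$ is a $\prec$-model, we also obtain (a).

For (b), the stated equations define an additive model $M$, which is a $\prec$-model by Lemma 2.2(a). Let $S=W_1\cap W_2$, and suppose that $D_M(w)\subseteq W_1$. The variables in $W_2-S$ then satisfy their equations in $M_2$, so $w_{W_2}=M_2[w_S]$. Hence $F^2_X(w)=G_X(w)$ for $X\in S$, and so $F^M_X(w)=F^1_X(w)$ for all $X\in W_1$. Thus $M$ extends $M_1$. By symmetry it extends $M_2$, so it is the merge.

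For (c), $M'\boxplus M_n$ extends every $M_i$, by transitivity. By (b), each of its equations has one of the forms $F^{M'}_X$, $F^n_X$, or $F^{M'}_X+(F^n_X-G_X)$. The term in parentheses depends only on $W_n$. So the model is additive over $M_1,\dots,M_n$, and is their merge.

For (d), condition (iii) is symmetric in the models. By (c), each of the two bracketings, if defined, is the merge of $M_1,M_2,M_3$.

For (e), consider a path in the union graph whose ends are in $W_1$. Each maximal run of edges not in $M_1$ is a path in $M_2$ with both ends in $W_1\cap W_2$. By hypothesis, it can be replaced by a path in $M_1$. So the whole path can be replaced by a path in $M_1$. In particular, a cycle that meets $W_1$ would yield a cycle in $M_1$, and any other cycle would lie in $M_2$. The union is therefore acyclic, and $\prec$ restricts on $W_1$ to the ancestor relation of $M_1$. The same holds for $M_2$. Now apply (a).

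For (f), let $S=W_1\cap W_2$. The models agree by MI4. Suppose that $M_1$ dominates $M_2$ at $C$; the other case is symmetric. By MI1, all parents of $C$ in $M_2$ lie in $S$. It follows that $F^2_C=G_C$, and that $C$ has the same immediate $S$-ancestors in both models. The second fact, applied to all $C\in S$, gives the hypothesis of (e). The first shows that the equation in (b) is $F^1_C$, as in $M_1\oplus M_2$. ∎

**Proof of Proposition 3.9.** For (a), the graphs and the pairwise restrictions can be computed from the tables by enumeration. To build the merge, follow the construction above with the order $\prec$.

By (1), the settings covered for $X$ are obtained by intervening on $Z_X\cap W_i$, for the $i$ with $X\in W_i$, in the model already built on $Z_X$. So the set $\Omega$ has polynomial size and can be listed in polynomial time. In the proof of Lemma A.2 we have
$$|\Omega|=|\Omega_0|+(|\mathcal R(T)|-1)\,|\Omega_1|.$$
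Each level of the recursion therefore makes at most $|\Omega|$ calls with a nonempty domain, and the other calls return 0. By induction, the output is a sum of at most $|\Omega|$ terms, each of which is a group element times the indicator of a partial setting. Such a sum can be evaluated in polynomial time.

For (b), let $<$ be the given order. Put $F_X(z)=F^i_X(z)$ for the least $i$ that covers $(X,z)$, and use a fixed value if there is none. By Lemma A.1, this defines a common extension. A single circuit computes all the values $F_X(w)$ in order. It evaluates each expert's circuits once at $w$, and finds $D(w_{Z_X})$ by comparing $w$ with the values already computed. This circuit can be built in polynomial time. ∎

## Appendix B. Proof of Theorem 3.7

Extensions preserve baselines, so in any instance of R3 the same groups are used throughout. The "if" direction thus follows from Theorem 3.6.

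For the converse, fix a rule $*$ satisfying R1–R4. We determine its behavior on two special kinds of pairs, and then assemble an arbitrary merge from these. We use R2 without comment.

**Lemma B.1.**

(a) Suppose that the union of the graphs of $L,M,N$ is acyclic, that $M$ agrees with both $L$ and $N$, and that $W_L\cap W_N\subseteq W_M$. Then $(L*M)*N$ and $L*(M*N)$ are defined and equal.

(b) If $L$ and $N$ are consistent and $W_L\cap W_N\subseteq S\subseteq W_L$, then $L*N=L*(L|_S*N)$. In particular, $L|_S*N$ is a restriction of $L*N$.

**Proof.** For (a), $L*M$ shares exactly $W_M\cap W_N$ with $N$. It extends $M$, so it agrees with $N$. By R1, its edges are paths in the union graph, so it is consistent with $N$. The other side is symmetric, and R3 applies.

For (b), take $M=L|_S$. Its edges are paths in $L$, and $L*L|_S=L$ by R1. ∎

The next lemma lets us attach one model to another. It does not follow directly from R4, because attaching may create ancestors among the shared variables, in which case MI1 fails.

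**Lemma B.2.** Let $L$ and $E$ be consistent, with shared variables $S$. Suppose that no variable in $S$ is an ancestor of another in $L$, and that each is a root of $L$ or of $E$. Let $O$ consist of the variables in $S$ that are not roots of $E$. Then $L*E$ uses the equations of $E$ for $O\cup(W_E-S)$, and those of $L$ for all other variables.

**Proof.** For $X\in O$, let $\Pi_X$ be the set of variables in $S$ that are ancestors of $X$ in $E$. Form $L'$ from $L$ as follows. Add a fresh binary root $T=0$. Each $X\in O$ has a constant equation in $L$. Change its value at exactly one setting of $\Pi_X\cup\{T\}$, chosen so that $T=1$. The parents of $X$ in $L'$ are then exactly $\Pi_X\cup\{T\}$.

Every new edge either leaves $T$ or is a path in $E$. So the union of the graphs of $L'$ and $E$ is acyclic. Also, $L'$ extends $L$, and hence is consistent with $E$.

A variable $Y\in S-O$ has no ancestor in $S\cup\{T\}$ in $L'$. For otherwise, some path from $S\cup\{T\}$ to $Y$ would have no intermediate node in $S\cup\{T\}$. Since every new edge enters $O$, this would be a path in $L$ between two variables of $S$, contrary to assumption.

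Let $K=L'|_{S\cup\{T\}}$ and $J=K*E$. In $K$, the variables in $(S-O)\cup\{T\}$ are roots, and each $X\in O$ has parents $\Pi_X\cup\{T\}$. We claim that $L'$ and $J$ are fully compatible. They both restrict to $K$, so MI4 holds. For MI1 there are two cases.

- A variable in $(S-O)\cup\{T\}$ is a root of $J$ by R1, and has no shared ancestor in $L'$. So $L'$ dominates $J$ there.
- Let $X\in O$. By R1, its shared ancestors in $J$ lie in $\Pi_X\cup\{T\}$. Each member of this set is a parent of $X$ in $K=J|_{S\cup\{T\}}$, and so is an immediate shared ancestor of $X$ in $J$, by Lemma 2.2(a). So $J$ dominates $L'$ at $X$.

By Lemma B.1(b) and R4, $L'*E=L'*J=L'\oplus J$. By Lemma B.1(b) again, $L*E$ is obtained from this model by substituting $T=0$. The substitution turns the equations of $L'$ into those of $L$. Since $J$ extends $E$, it turns the equations of $J$ into those of $E$. ∎

Next we find the groups. Given a variable $X$, a value $x\in\mathcal R(X)$, and another variable $B$ with the same range, let $E_B$ be the model with equations $B=x$ and $X=B$.

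**Lemma B.3.** For each $X$ and $x$, there is an abelian group on $\mathcal R(X)$ with zero $x$ and the following property. If $X$ has baseline $x$ in $L$ and $B\notin W_L$, then $L*E_B$ is obtained from $L$ by adding $B=x$ and replacing the equation for $X$ by $X=F^L_X+B$.

**Proof.** Let $A\ne B$. By R1, $A$ and $B$ are roots of $E_A*E_B$, and $X$ has an equation $X=\mu_{AB}(A,B)$ with $\mu_{AB}(a,x)=a$ and $\mu_{AB}(x,b)=b$.

Let $L$ be as in the statement, and let $A\notin W_L$. Form $L'$ by replacing the equation for $X$ with the two equations $A=F^L_X$ and $X=A$. Then $L'$ extends $L$, and $L'|_{\{A,X\}}=E_A$.

The model $L'$ dominates $E_A*E_B$ at $A$, since $A$ is a root of the latter and has no shared ancestor in $L'$. The model $E_A*E_B$ dominates $L'$ at $X$, since both sets in MI1 are $\{A\}$. By Lemma B.1(b) and R4,
$$L'*E_B=L'\oplus(E_A*E_B).$$
Now eliminate $A$, using Lemma B.1(b). We find that in $L*E_B$,
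$$X=\mu_{AB}(F^L_X,B), \tag{4}$$
while $B=x$ and the other equations are those of $L$.

*Commutativity and associativity.* Taking $L=E_{A'}$ in (4) gives $\mu_{A'B}=\mu_{AB}$ for distinct $A,A',B$. By R2, $\mu_{AB}(a,b)=\mu_{BA}(b,a)$, so we can change the second subscript as well. Since infinitely many variables are available, all the $\mu_{AB}$ are one commutative operation $+$, with zero $x$. By Lemma B.1(b), $(E_A*E_B)*E_C=(E_A*E_B)*(E_B*E_C)=E_A*(E_B*E_C)$. By (4), this says that $+$ is associative.

*Inverses.* Let $Y,A,B$ have the range of $X$, and let $T$ be binary. Consider the models
$$\begin{aligned}
N:&\quad Y=x,\quad T=0,\quad X=Y \text{ if } T=0, \text{ and } X=x \text{ if } T=1;\\
K:&\quad Y=x,\quad A=Y,\quad X=A;\\
E:&\quad Y=x,\quad B=x,\quad A=Y+B.
\end{aligned}$$
Lemma B.1(a) gives $(N*K)*E=N*(K*E)$.

By R1, in $N*K$ the variables $Y$ and $T$ are roots, and $Y$ is the only ancestor of $A$. Since $N*K$ extends $K$, it has the equation $A=Y$. Write its equation for $X$ as $X=\nu(Y,T,A)$.

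The model $E$ dominates both $K$ and $N*K$ at the shared variables $Y$ and $A$. We can therefore compute $K*E$ and $(N*K)*E$ by R4. Eliminating $A$ from $K*E$ gives $E_Y*E_B$. Eliminating $A$ from $(N*K)*E$ gives a model with
$$X=\nu(Y,T,Y+B).$$
By Lemma B.1(b), this model is $N*(E_Y*E_B)$. Since $N|_{\{Y,X\}}=E_Y$, the same lemma shows that it is $N*E_B$. By (4), its equation for $X$ is $X=F^N_X+B$. Setting $T=1$, we obtain
$$\nu(y,1,y+b)=b\quad\text{for all } y,b.$$
Thus $b\mapsto y+b$ is injective. As $\mathcal R(X)$ is finite, this map takes the value $x$, so $y$ has an inverse. ∎

**Proof of Theorem 3.7.** Define $\boxplus$ using the groups of Lemma B.3. No other choice is possible, since the equation for $X$ in $E_A\boxplus E_B$ is the group operation. We show that $M*N=M\boxplus N$ by induction on $|W_N-W_M|$.

If this number is 0, both sides are $M$. Otherwise, choose $P\in W_N-W_M$ and let $N^-=N|_{W_N-\{P\}}$. Lemma B.1(b) gives $M*N=(M*N^-)*N$. The same identity holds for $\boxplus$, which also satisfies R1–R4. So it suffices to treat the case $W_N-W_M=\{P\}$.

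Let $S=W_N-\{P\}$, and let $K=M|_S=N|_S$, with equations $G_X$. Write 0 for the baseline of each variable. Fix a topological order $<$ of the union graph, and let $S^+=\{X\in S:P<X\}$. For $X\in S^+$, $s\in\mathcal R(S)$, and $d\in\mathcal R(P)$, define
$$g_X(s,d)=F^N_X\bigl(s,\,F^N_P(s)+d\bigr)-G_X(s).$$
Here the second argument of $F^N_X$ is the value of $P$. Then $g_X(s,0)=0$, and $g_X$ depends on $s$ only through the variables before $X$.

Starting from $M$, we merge in a sequence $E_1,\dots,E_r$ of auxiliary models. To *copy* $Z\in S$ means to merge with the model $Z=0$, $Z'=Z$, where $Z'$ is fresh. By Lemma B.2, this just adds the equation $Z'=Z$. The sequence is as follows, where all the variables $B_X$ and $Q_X$ are fresh.

1. For each $X\in S^+$ in turn, do three things.
   - Merge with the model $B_X=0$, $X=B_X$. By Lemma B.3, the equation for $X$ becomes $X=F^M_X+B_X$.
   - Make fresh copies $\vec Z'$ of the variables of $S$ before $X$.
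   - Merge with the model
   $$\vec Z'=\vec 0,\qquad Q_X=0,\qquad B_X=g_X(\vec Z',Q_X), \tag{5}$$
   where $Q_X$ has the range and baseline of $P$.
2. Make fresh copies $\vec Z'$ of the variables of $S$ before $P$, and merge with the model
$$\vec Z'=\vec 0,\qquad P=F^N_P(\vec Z'),\qquad Q_X=P-F^N_P(\vec Z')\quad(X\in S^+). \tag{6}$$

We check that Lemma B.2 applies to the merges with (5) and (6).

For acyclicity, refine $<$ as follows. Replace each $Z\in S$ by a block consisting of $B_Z$ (if present), then $Z$, then its copies. Replace $P$ by a block consisting of $P$ and then the $Q_X$. Every edge of $M$, $N$, and the $E_j$ goes forward in this order.

The shared variables are the fresh copies, together with $B_X$ in (5) and with the $Q_X$ in (6). In the current model, the copies have no children, and the other shared variables are roots that come after the copies in the order. So no shared variable is an ancestor of another. The copies are roots of the auxiliary model.

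For agreement, Lemma 2.2 now shows that the current model restricts, on the shared variables, to the model in which every equation is the constant 0. The same is true of (5), since $g_X(\cdot,0)=0$. It is also true of (6), as we see by substituting for $P$.

Thus these merges install the displayed equations for $B_X$, $P$, and $Q_X$, and leave the other equations unchanged. Let $L_0=M$ and $L_j=L_{j-1}*E_j$. When we eliminate the auxiliary variables from $L_r$, we substitute $F^N_X-G_X$ for $B_X$. The result has the equations
$$P=F^N_P,\qquad X=F^M_X+F^N_X-G_X\quad(X\in S^+),$$
and otherwise those of $M$. Since $F^N_X=G_X$ for $X\in S-S^+$, Theorem 3.6(b) gives
$$L_r|_{W_M\cup\{P\}}=M\boxplus N. \tag{7}$$

Now run the same sequence from $K$, putting $N_0=K$ and $N_j=N_{j-1}*E_j$. Applying (7) with $K$ in place of $M$ gives $N_r|_{W_N}=K\boxplus N=N$.

We claim that $L_j=M*N_j$ for all $j$. This holds for $j=0$, since $M*K=M$. For the inductive step, note that $N_{j-1}$ extends $K$, and so agrees with $M$. It also agrees with $E_j$, and $W_M\cap W_{E_j}\subseteq S\subseteq W_{N_{j-1}}$. By Lemma B.1(a),
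$$L_j=(M*N_{j-1})*E_j=M*(N_{j-1}*E_j)=M*N_j.$$

Finally, since $N$ is a restriction of $N_r$, Lemma B.1(b) shows that $M*N$ is the restriction of $M*N_r=L_r$ to $W_M\cup\{P\}$. By (7), this is $M\boxplus N$. ∎
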